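# Robust Extensible Bin Packing with Bounded Sizes and Overtime Rates: Cube-Root Additive Approximation and Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the approximability of the robust extensible bin packing problem of Goldberg, Poss and Marmor. In this problem the item deviations share a continuous budget, and each bin has its own overtime rate. Let $\kappa$ be the largest rate multiplied by the larger of the bin capacity and the largest peak item size. We give a deterministic polynomial-time algorithm whose worst-case cost exceeds the optimum by at most $1+O(\kappa k^{1/3}\log^2(2k))$, where $k$ is the number of bins opened by an optimal solution. For bounded $\kappa$, this yields an asymptotic fully polynomial-time approximation scheme. We also prove that the exponent $1/3$ is optimal unless $\mathcal P=\mathcal{NP}$, even when $\kappa\le20$, every item fits in a bin at its peak size, and the rates differ by a factor of at most two. The algorithm prices the uncertainty budget and rounds a pattern formulation. Its analysis rests on a clustering lemma for ordered point–line pairs in the plane.

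## 1. Introduction

A hospital that assigns surgeries to shifts pays for each shift that it opens and for the overtime that follows. The durations are unknown when the assignment is made, and an hour of overtime may cost more in one shift than in another. Goldberg, Poss and Marmor (2025) model this situation as *robust extensible bin packing* (REBP). There are $m$ items, and item $i$ has a nominal size $\bar a_i\ge0$ and a maximum deviation $\hat a_i\ge0$. The deviations range over
$$\mathcal U_\Omega=\Big\{a \;\Big|\; 0\le a\le\hat a,\ \sum_{i\in[m]}a_i\le\Omega\Big\},\qquad 0\le\Omega\le\sum_{i\in[m]}\hat a_i .$$
There are $n$ bins of capacity $V>0$. Bin $j$ costs $1$ to open and $c_j>0$ per unit of overtime. The goal is to minimize the worst-case total cost.

Goldberg et al. solve REBP by row-and-column generation. They show that evaluating a single packing is an NP-hard convex knapsack problem. They also remark that the pattern formulation, which underlies the strongest guarantees for classical bin packing, extends poorly, because its pricing problem becomes a multidimensional knapsack problem. This leaves open how close to the optimum a polynomial-time algorithm can get. We know of no published approximation guarantee for REBP.

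More is known about related problems. Nominal extensible bin packing has constant-factor algorithms (Dell'Olmo et al., 1998) and approximation schemes (Alon et al., 1998; Coffman and Lueker, 2006). Levin (2022) gives schemes for bin-dependent rates, without uncertainty, when the fixed cost of each bin equals its rate times its capacity. Bougeret et al. (2022) give a 2-approximation for $\mathcal U_\Omega$ when overtime is forbidden. Denton et al. (2010) give a conservative integer program for a different uncertainty budget. For classical bin packing, the additive error can be made polylogarithmic (Karmarkar and Karp, 1982) and even logarithmic (Hoberg and Rothvoss, 2017). Every constant additive error is NP-hard (OpenAI, 2026); see also Doron-Arad (2026) on the integrality gap.

Our contribution is to determine the additive approximation exponent of REBP. Number the bins so that $c_1\le\dots\le c_n$, and define
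$$p=\max\Big\{V,\ \max_{i\in[m]}(\bar a_i+\hat a_i)\Big\},\qquad \kappa=c_n\,p .$$
When every item fits in a shift, $\kappa$ is the highest price of a full shift of overtime, relative to the price of opening a shift. The experiments of Goldberg et al. use $c_jV=1.5$ and $c_jV=4$.

First, we prove that additive error $m^{1/3-\epsilon}$ is NP-hard for every fixed $\epsilon>0$, on instances with $\kappa\le20$ and $m=3n$ (Theorem 1). Second, we give a polynomial-time algorithm with additive error $1+O(\kappa k^{1/3}\log^2(2k))$, where $k$ is the number of bins in an optimal solution (Theorem 2). Hence, for bounded $\kappa$, the best achievable exponent is $1/3$ unless $\mathcal P=\mathcal{NP}$. Along the way we obtain a pattern relaxation of REBP whose pricing problem is one-dimensional. The polynomial error requires many distinct rates: for bounded $\kappa$ and a fixed number of rates, our method has polylogarithmic error (Remark 2).

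Several ingredients are borrowed. Dualizing a budget and enumerating its multiplier follows Bertsimas and Sim (2003), and our bound on the duality gap is of the type studied by Aubin and Ekeland (1976). The resulting size matrix has rank two, a structure studied for makespan by Bhaskara et al. (2013). The rounding uses the halving scheme of Karmarkar and Karp (1982), the linear grouping of Fernandez de la Vega and Lueker (1981), and the slots of Shmoys and Tardos (1993). Progression-free sets are an established tool in numerical reductions; see Abboud et al. (2019).

Section 2 presents the relaxation and the algorithm. Section 3 proves the hardness result. Section 4 develops the rounding procedure and proves the guarantee.

## 2. Formulation and Solution Method

A *packing* $B=(B_1,\dots,B_n)$ is a partition of $[m]$ into possibly empty sets. Write $\nu(B)$ for the number of nonempty sets, and $a(S)=\sum_{i\in S}a_i$. The problem is
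$$\mathrm{OPT}=\min_B F(B),\qquad F(B)=\nu(B)+\max_{a\in\mathcal U_\Omega}\sum_{j\in[n]}c_j\big(\bar a(B_j)+a(B_j)-V\big)_+ .\tag{REBP}$$
All data are rational, and logarithms are to base two. By changing the unit of time we assume $p=1$. Then $V\le1$, $\Omega\le m$ and $\kappa=c_n$.

### 2.1 Pricing the Uncertainty Budget

For a price $\lambda\ge0$, define
$$\theta_j=(1-\lambda/c_j)_+,\qquad s_{ij}=\bar a_i+\theta_j\hat a_i,\qquad s_j(S)=\sum_{i\in S}s_{ij}.$$
We call $s_{ij}$ the *size of item $i$ in bin $j$*. It is at most $1$ and is nondecreasing in $j$. Let
$$f_j(S)=\mathbb 1\{S\ne\emptyset\}+c_j(s_j(S)-V)_+,\qquad H_\lambda(B)=\lambda\Omega+\sum_{j\in[n]}f_j(B_j).$$
The next proposition shows that this separable objective can replace $F$ at a small additive loss.

**Proposition 1.** *Every packing $B$ satisfies $F(B)\le H_\lambda(B)$ for all $\lambda\ge0$, and $H_\lambda(B)\le F(B)+\kappa$ for some $\lambda\in[0,\kappa]$. The value $\min_{\lambda\ge0}H_\lambda(B)$ can be computed in polynomial time.*

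*Proof.* Let $u_j=\hat a(B_j)$ and $g_j(x)=c_j(\bar a(B_j)+x-V)_+$. As Goldberg et al. observe, the inner maximum in (REBP) is the maximum of $\sum_jg_j(x_j)$ subject to $0\le x\le u$ and $\sum_jx_j\le\Omega$.

Replace each $g_j$ by its chord on $[0,u_j]$. This gives a linear program whose value is no smaller. The function $g_j$, and hence its chord, lies between the parallel lines $c_j(\bar a(B_j)+x-V)$ and $c_j(\bar a(B_j)+x)$. An optimal vertex has at most one coordinate with $0<x_j<u_j$. The replacement therefore increases the value by at most $c_nV\le\kappa$.

By duality, the value of the linear program is
$$\min_{\lambda\ge0}\ \lambda\Omega+\sum_j\max\{g_j(0),\,g_j(u_j)-\lambda u_j\}.$$
The minimum is attained in $[0,\kappa]$, because all chord slopes lie in this interval. The $j$th summand equals
$$\big(c_j(\bar a(B_j)-V)+(c_j-\lambda)_+u_j\big)_+=c_j(s_j(B_j)-V)_+ .$$
Adding $\nu(B)$ proves all the claims. $\square$

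### 2.2 A Pattern Formulation

Fix $\lambda$ and $k\in[n]$. We use a formulation in the style of Gilmore and Gomory (1961), in which an item may also be *rejected* at the price $r_i=c_1s_{i1}$. Rejected items will eventually be placed in bin $1$. By monotonicity,
$$r_i\le c_js_{ij}\le\kappa s_{ij}\qquad\text{for all } i,j.\tag{1}$$
Let $\tilde s_{ij}=\lfloor ms_{ij}\rfloor/m$. A *pattern* of bin $j$ is a set $S\subseteq[m]$ with $\tilde s_j(S)\le2$. With $S$ ranging over patterns, let $\mathrm{LP}(\lambda,k)$ be the value of
$$
\begin{aligned}
\min_{x,z\ge0}\quad&\sum_{j,S}\big(1+c_j(\tilde s_j(S)-V)_+\big)x_{jS}+\sum_ir_iz_i\\
\text{subject to}\quad&\sum_{j}\sum_{S\ni i}x_{jS}+z_i=1&&i\in[m]\\
&\sum_Sx_{jS}\le1&&j\in[n]\\
&\sum_{j,S}x_{jS}\le k .
\end{aligned}\tag{2}
$$

**Proposition 2.** *An optimal solution of (2) with polynomial support can be computed in polynomial time. For every packing $B$ with $\nu(B)\le k$, some $\lambda\in\{0,\kappa/m,2\kappa/m,\dots,\kappa\}$ satisfies*
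$$\lambda\Omega+\mathrm{LP}(\lambda,k)\le F(B)+2\kappa .$$

*Proof.* The patterns of bin $j$ are the source–sink paths of the usual knapsack network, whose nodes record an item index and one of $2m+1$ rounded loads. The cost of a pattern can be charged to its last arc. Thus (2) has a polynomial-size flow formulation, and path decomposition recovers $x$.

Take $\lambda$ from Proposition 1 and round it up to the grid. No $f_j(B_j)$ increases, and $\lambda\Omega$ increases by at most $\kappa$. So $H_\lambda(B)\le F(B)+2\kappa$.

While some bin has $s_j(B_j)>2$, reject one of its items $i$. The load stays above $1\ge V$, so the cost of the bin falls by $c_js_{ij}\ge r_i$. The remaining nonempty sets are patterns. They form a solution of (2) whose value is at most $H_\lambda(B)-\lambda\Omega$. $\square$

The overall method is as follows.

> **Algorithm 1: Price-and-round algorithm**
>
> **Input:** An instance of (REBP).
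>
> 1. For each $\lambda\in\{0,\kappa/m,\dots,\kappa\}$ and $k\in[n]$, solve (2).
> 2. Round each solution to a packing $B^{\lambda,k}$ using Proposition 3 below.
>
> **Output:** A packing $B^{\lambda,k}$ with the least value of $H_\lambda(B^{\lambda,k})$.

## 3. Complexity of Additive Approximation

The reduction places many copies of one hard instance in a single instance of (REBP), so that their errors add up. A progression-free set separates copies that use the same rate, and a convexity inequality separates copies that use different rates.

We rely on two known results.

- *Numerical three-dimensional matching* is strongly NP-complete (Garey and Johnson, 1979). Its input consists of an integer $M$ and positive integers $\alpha_h,\beta_h,\gamma_h<M$, $h\in[q]$, with total $qM$. The question is whether they can be partitioned into triples of sum $M$, each with one number from each list.
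- For every $\eta>0$ and all sufficiently large $R$, there is a set $Y\subseteq[R]$ with $|Y|\ge R^{1-\eta}$ in which $y_1+y_2=2y_3$ implies $y_1=y_2=y_3$ (Behrend, 1946). The construction takes time polynomial in $R$.

**Theorem 1.** *Fix $\epsilon\in(0,1/3)$ and a rational $K\ge1$. Unless $\mathcal P=\mathcal{NP}$, no polynomial-time algorithm always finds a packing with*
$$F(B)\le\mathrm{OPT}+Km^{1/3-\epsilon}.$$
*This holds even for instances with $V=1$, $m=3n$, $\bar a_i+\hat a_i\le1$ for all $i$, and $c_j\in[10K,20K]$ for all $j$.*

*Proof.* We first treat $K=1$.

*Construction.* Take a matching instance with $M$ polynomially bounded. Let $\eta=\epsilon/2$ and $R=R_0(qM)^{\lceil1/\eta\rceil}$, where $R_0$ is a large integer depending only on $\epsilon$. Let $Y$ be as above, and set
$$Q=22MR,\qquad \delta=\frac1{60Q},\qquad T=\lfloor\sqrt{Q/2}\rfloor .$$
Note that $\delta\le1/(96T^2)$.

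For each $t\in[T]$ and $y\in Y$, create a *copy* consisting of $3q$ items of *class* $t$. Their integer offsets $o_i$ are
$$Q+3My+\alpha_h,\qquad 2Q+3My+\beta_h,\qquad -3Q-6My+\gamma_h-M\qquad(h\in[q]).$$
Put $\sigma_i=1/3+o_i\delta$. Since $|o_i|\le4Q$, each $\sigma_i$ is a multiple of $\delta$ in $[4/15,2/5]$. The values $\sigma_i$ in one copy sum to $q$.

Suppose that some items of one class have $\sum\sigma_i=1$. There must be exactly three of them, and their offsets sum to zero. Apart from its displayed multiple of $Q$, each offset has absolute value at most $7MR<Q/3$. So the three items come from the three different lists, and
$$3M(y_1+y_2-2y_3)+(\alpha+\beta+\gamma-M)=0 .$$
The last term is smaller than $3M$ in absolute value, so both terms vanish. The items therefore belong to one copy and form a triple of sum $M$.

Associate with class $t$ the number $\rho=1/4+t/(4T)\in(1/4,1/2]$. Create $q|Y|$ bins of class $t$, each with rate $5/\rho$. Write $\rho_i$ and $\rho_j$ for the numbers of the classes of item $i$ and bin $j$. Define
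$$b_i=\frac{\sigma_i}{1-\rho_i^2},\qquad \bar a_i=(1-\rho_i)b_i,\qquad \hat a_i=\rho_ib_i,\qquad D=\sum_i\hat a_i,\qquad \Omega=D/5,\qquad V=1 .$$
Then $n=qT|Y|$, $m=3n$, all peak sizes $b_i$ are below $1$, and all rates lie in $[10,20]$. For $\lambda=5\mu$ with $\mu\in[0,2]$,
$$s_{ij}=b_i(1-\mu\rho_i\rho_j).$$
In particular, when $\mu=1$, item $i$ has size $\sigma_i$ in the bins of its own class.

*Yes-instances.* Pack each copy into $q$ bins of its class according to a matching. At $\mu=1$ every load equals $1$. Proposition 1 gives $\mathrm{OPT}\le n+D$.

*No-instances.* Fix any packing $B$, and let
$$E(\mu)=H_{5\mu}(B)-(n+D),\qquad \Delta=T|Y|\delta/10 .$$
We show that $E(\mu)\ge\Delta/21$ for all $\mu\ge0$.

First let $\mu\in[0,2]$. Put $L_j=s_j(B_j)$ and $\psi(\rho)=(1-\mu\rho^2)^{-1/2}\in[1,\sqrt2]$. The identity
$$(1-\mu\rho\rho')^2=(1-\mu\rho^2)(1-\mu\rho'^2)+\mu(\rho-\rho')^2$$
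implies
$$\psi(\rho_j)s_{ij}\ \ge\ \psi(\rho_i)\,b_i(1-\mu\rho_i^2)\sqrt{1+\mu(\rho_i-\rho_j)^2}.\tag{3}$$
In each class, the number of bins equals the sum of the values $\sigma_i=b_i(1-\rho_i^2)$. Summing (3) over the packing and dropping the square roots therefore gives
$$\sum_j\psi(\rho_j)(L_j-1)\ge(1-\mu)A,\qquad A=\sum_i\psi(\rho_i)\rho_i\hat a_i\in[D/4,\,3D/4].$$
For $\omega\in[1,5]$ we have $1\le\omega\psi(\rho_j)\le c_j$. Hence $f_j(B_j)\ge1+\omega\psi(\rho_j)(L_j-1)$, also when $B_j$ is empty. It follows that $E(\mu)\ge(\mu-1)(D-\omega A)$. Taking $\omega=1$ for $\mu\ge1$ and $\omega=5$ for $\mu\le1$ yields
$$E(\mu)\ge|\mu-1|\,D/4\qquad(0\le\mu\le2).\tag{4}$$

At $\mu=1$ we need a sharper bound. Since $2\le2\psi(\rho_j)\le c_j-1$, every bin satisfies
$$f_j(B_j)\ge1+2\psi(\rho_j)(L_j-1)+|L_j-1| .$$
Call an item *misplaced* if its bin has a different class. For such an item, $|\rho_i-\rho_j|\ge1/(4T)$, so the square root in (3) is at least $1+1/(48T^2)$. Using $\psi(\rho_i)\sigma_i\ge1/4$ and $\delta\le1/(96T^2)$, we obtain
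$$E(1)\ge\sum_j\Big(|L_j-1|+\delta\cdot\#\{\text{misplaced items in }B_j\}\Big).\tag{5}$$

Call a bin *bad* if its term in (5) is positive. That term is then at least $\delta$, because a bin without misplaced items has a load that is a multiple of $\delta$. At $\mu=1$ all sizes are at least $1/5$, so a bin with $v>10$ items has $|L_j-1|\ge v/10$. In every case, a bad bin with $v$ items contributes at least $v\delta/10$.

A bin that is not bad contains a triple of sum $M$ from a single copy. As there is no matching, each of the $T|Y|$ copies has an item in a bad bin. Thus $E(1)\ge\Delta$.

As $\lambda$ grows, $\lambda\Omega$ increases at rate $\Omega\le D$, and $\sum_jf_j(B_j)$ decreases at rate at most $D$. Hence
$$E(\mu)\ge\Delta-5|\mu-1|D .$$
Adding twenty times (4) gives $E(\mu)\ge\Delta/21$ on $[0,2]$.

For $\mu\ge2$, use $f_j(B_j)\ge\bar a(B_j)$ to obtain
$$E(\mu)\ge D+\sum_i\bar a_i-n=\sum_i(b_i-\sigma_i)=\sum_i\rho_i\hat a_i\ge D/4\ge n/16\ge\Delta/21 .$$

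*Size of the gap.* We have $T=\Theta(\sqrt{MR})$ and $qM\le R^\eta$. So $\Delta$ is at least a positive constant times $R^{1/2-3\epsilon/4}$. Also $m=O(R^{3/2+\eta})$, which gives $m^{1/3-\epsilon}=O(R^{1/2-4\epsilon/3})$. For large $R_0$,
$$\Delta/21>m^{1/3-\epsilon}+20 .$$
The reduction takes polynomial time for fixed $\epsilon$.

Let $B$ be the output of an algorithm with the stated guarantee, and compute $\min_\lambda H_\lambda(B)$. On a yes-instance, Proposition 1 bounds this value by $n+D+m^{1/3-\epsilon}+20$. On a no-instance it is at least $n+D+\Delta/21$. This decides the matching instance.

*General $K$.* Multiply all rates by $K$, and let $F_K$ be the new objective. A yes-instance has a packing with $F_K\le n+KD$. Since $\nu(B)\le n$, every packing satisfies
$$F_K(B)-(n+KD)\ge K\big(F(B)-(n+D)\big).$$
On a yes-instance, a packing within $Km^{1/3-\epsilon}$ of the new optimum therefore has $F(B)\le n+D+m^{1/3-\epsilon}$. The same test applies. $\square$

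For fixed $K$, these instances have $\mathrm{OPT}=\Theta(m)$. The theorem thus also excludes additive error $O(\mathrm{OPT}^{1/3-\epsilon})$.

## 4. Rounding the Pattern Formulation

Classical rounding groups items of nearly equal size. Here the size of an item depends on its bin, so we must group item–bin pairs. We first show that, under an ordering condition, $O(\delta^{-3/2}\log(1/\delta))$ groups suffice for precision $\delta$. We then obtain the ordering condition by exchanging items between bins.

### 4.1 Clustering Ordered Point–Line Pairs

An item is represented by a line, its size as a function of $\theta$, and a bin selects a point on that line.

The passage from an acyclic order to a convex set in the next proof is in the spirit of revealed preference theory (Afriat, 1967). Area and perimeter are familiar potentials for nested planar convex sets, and we claim no novelty for their use. The exponent $3/2$ also occurs for point–line pairs in Cohen, Pohoata and Zakharov (2025), whose results we do not need.

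**Lemma 1.** *Let $(\ell_h,u_h)$, $h=1,2,\dots$, be a finite sequence in which $\ell_h$ is an affine function with slope in $[0,2]$ and $\ell_h(0)\ge0$, $u_h\in[0,1]$, and $\ell_h(u_h)\le1$. Suppose that*
$$\ell_{h'}(u_h)\ge\ell_h(u_h)\qquad\text{whenever }h<h'.\tag{6}$$
*For $\delta\in(0,1/2]$, the indices can be partitioned in polynomial time into $O(\delta^{-3/2}\log(1/\delta))$ clusters such that*
$$\ell_h(u_{h'})\le\ell_{h'}(u_{h'})+6\delta$$
*for all $h,h'$ in the same cluster.*

*Proof.* Let $P_h=(u_h,\ell_h(u_h))$. We maintain a convex polygon $Z\subseteq[-1,2]\times[-2,1]$, initially the segment from $(-1,-2)$ to $(2,-2)$. Its upper boundary is the graph of a concave function $g:[-1,2]\to[-2,1]$. By concavity, every upper edge whose projection meets $[0,1]$ has slope in $[-3,3]$.

Process the indices in order. If $\ell_h(u_h)>g(u_h)+\delta$, *update* $Z$ to the convex hull of $Z$ and $P_h$. In either case, then assign $h$ to a current upper edge whose projection contains $u_h$. The initial segment and all points added so far lie on or below $\ell_h$, by the hypotheses. So at the time of the assignment,
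$$g\le\ell_h\ \text{ on }[-1,2],\qquad \ell_h(u_h)\le g(u_h)+\delta.\tag{7}$$

We first count the updates. The sum of the area and the perimeter of $Z$ never exceeds $21$, where the perimeter of a segment is twice its length. In an update, take the line through an old upper edge above $u_h$. The distance from $P_h$ to this line exceeds $d=\delta/4$. The line cuts the new polygon into a convex part containing the old polygon and a triangle with apex $P_h$. Let $w$ be the length of the base of this triangle.

If $w\ge\sqrt d$, the area grows by at least $d^{3/2}/2$. Otherwise, since perimeter is monotone under inclusion of convex sets, the perimeter grows by at least
$$\sqrt{w^2+4d^2}-w\ \ge\ \frac{4d^2}{2w+2d}\ \ge\ d^{3/2}.$$
There are therefore $O(\delta^{-3/2})$ updates. Each creates at most two new edges, so only $O(\delta^{-3/2})$ segments ever occur as upper edges.

Let $d_h$ be the distance from $u_h$ to the nearer endpoint of the projection of its edge. Put two indices in the same cluster if they have the same edge, the same nearer endpoint, and distances in the same one of the ranges
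$$[0,\delta),\ [\delta,2\delta),\ [2\delta,4\delta),\ \dots$$
This gives $O(\log(1/\delta))$ clusters per edge.

Consider a cluster, and let $\phi$ be the affine function through its edge. By (7), $\ell_h-\phi$ is nonnegative on the projection of the edge and is at most $\delta$ at $u_h$. Its slope thus has absolute value at most $\min\{5,\delta/d_h\}$. For another index $h'$ of the cluster, $|u_h-u_{h'}|$ is at most $\delta$ in the first range and at most $d_h$ in the others. Hence
$$\ell_h(u_{h'})\le\phi(u_{h'})+6\delta\le\ell_{h'}(u_{h'})+6\delta.\qquad\square$$

### 4.2 Halving the Number of Split Bins

Fix $\lambda$ and $k$, and write $\Lambda=\log(2k)$. The rounding first decides how the space in each bin is divided, and assigns the items only at the end.

An *open template* $\pi$ of bin $j=j(\pi)$ consists of finitely many *slots* $e$, with widths $b_e>1/k$, and one *reservoir*, with width $b_\pi\ge0$. Its total width is $|\pi|=b_\pi+\sum_eb_e$, and its cost is $f_\pi=1+c_j(|\pi|-V)_+$. Each bin also has a *closed template*, which holds nothing and costs $0$.

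A *plan* consists of weights $x_\pi\ge0$ on finitely many templates, together with nonnegative item masses $w_{ie}$ in slots, $w_{i\pi}$ in reservoirs, and $z_i$ rejected. It must satisfy the following conditions.

- **(P1)** The weights of the templates of each bin sum to $1$. The open templates have total weight at most $k$.
- **(P2)** Each item satisfies $\sum_ew_{ie}+\sum_\pi w_{i\pi}+z_i=1$.
- **(P3)** Each slot $e$ of $\pi$ satisfies $\sum_iw_{ie}\le x_\pi$, and $w_{ie}>0$ only if $s_{i,j(\pi)}\le b_e$.
- **(P4)** Each reservoir satisfies $\sum_is_{i,j(\pi)}w_{i\pi}\le x_\pi b_\pi$, and $w_{i\pi}>0$ only if $s_{i,j(\pi)}\le1/k$.

The cost of the plan is $\sum_\pi f_\pi x_\pi+\sum_ir_iz_i$. By (1), mass of size zero can be rejected for free, and we always do so. A bin is *split* if at least two of its templates have positive weight.

**Lemma 2.** *There is an absolute constant $C\ge1$ with the following property. Consider a plan with $N\ge16$ split bins, slot widths at most $2$ and total widths at most $6$. Let*
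$$C\big(\Lambda^2(\log N)/N\big)^{2/3}\le\delta\le1/2 .$$
*In polynomial time one can compute a plan with at most $N/2$ split bins, whose cost is larger by $O(\kappa\delta\min\{N,k\})$. It uses the same templates, except that the slots of the $N$ bins are widened by the factor $1+12\delta$.*

*Proof.* Only templates of split bins that have positive weight take part. By (P1), the open ones have total weight at most $\bar N=\min\{N,k\}$.

*Step 1: Exchange.* Redistribute the slot masses so as to minimize their total size, where mass $w_{ie}$ in a slot of bin $j$ contributes $s_{ij}w_{ie}$. Keep the total mass of each slot, the total mass of each item in these slots, and condition (P3). This is a transportation problem.

Call a pair $(i,e)$ with $w_{ie}>0$ a *piece*. Draw an arc from piece $(i',e')$ to piece $(i,e)$ if $s_{i'j}<s_{ij}$, where $j$ is the bin of $e$. Along a directed cycle, we could move a small mass of each item into the slot of the next piece. This would preserve feasibility and reduce the objective. So the digraph is acyclic, and we order the pieces so that all arcs point forward.

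*Step 2: Cluster the pieces.* For a piece $(i,e)$ in bin $j$, let $\beta$ be the least power of two that is at least $b_e$. Let $\tau$ be the least power of two that is at least $\max\{\theta_j,\beta\}$. Both lie in $(1/k,2]$, so there are $O(\Lambda^2)$ pairs $(\beta,\tau)$. Represent the piece by the function and the point
$$\ell(u)=\frac{\bar a_i+\tau\hat a_iu}{\beta},\qquad u=\frac{\theta_j}{\tau}\in[0,1].$$
At this point, $\ell$ has value $s_{ij}/\beta\le1$. If $\tau=\beta$, its slope is $\hat a_i\le1$. Otherwise $\tau<2\theta_j$, and the slope is at most $2s_{ij}/\beta\le2$.

Among the pieces with the same $(\beta,\tau)$, the order from Step 1 satisfies (6). Apply Lemma 1 to each such family. The total number of clusters is $O(\Lambda^2\delta^{-3/2}\log(1/\delta))$. Since $\delta\ge1/N$, this is at most $N/4$ when $C$ is large. If $(i,e)$ and $(i',e')$ lie in one cluster and $j$ is the bin of $e$, then
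$$s_{i'j}\le s_{ij}+6\delta\beta\le(1+12\delta)b_e.\tag{8}$$

*Step 3: Group the reservoirs.* Let $v_\pi=\sum_is_{i,j(\pi)}w_{i\pi}$ and $U=\sum_\pi v_\pi\le6\bar N$. If $U=0$, the reservoirs are empty and need no treatment. Otherwise, lay out consecutive intervals of lengths $v_\pi$ on $[0,U]$, in nondecreasing order of $j(\pi)$. Cut $[0,U]$ into $G=\lceil N/8\rceil$ equal *bands*. Let $v_{\pi g}$ be the length of the part of the interval of $\pi$ that lies in band $g$. The *content* of band $g$ consists of the fraction $v_{\pi g}/v_\pi$ of the masses in each nonempty reservoir $\pi$.

*Step 4: Move to a vertex.* Seek new weights $x'_\pi=\xi_\pi x_\pi$, with $\xi\ge0$, that minimize $\sum_\pi f_\pi x'_\pi$ subject to the following equations:

- the weights of each of the $N$ bins sum to $1$;
- the total weight of open templates is unchanged;
- $\sum_{(i,e)\in\mathcal C}\xi_{\pi(e)}w_{ie}=\sum_{(i,e)\in\mathcal C}w_{ie}$ for each cluster $\mathcal C$, where $\pi(e)$ is the template of $e$;
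- $\sum_\pi\xi_\pi v_{\pi g}=U/G$ for each band $g$.

The vector $\xi=\mathbf 1$ is feasible, so the cost does not increase. There are at most $N+1+N/4+G\le3N/2$ equations, and an optimal vertex has at most that many positive coordinates. Each bin needs one of them, so at most $N/2$ bins remain split.

*Step 5: Refill.* Widen the slots by the factor $1+12\delta$. This costs at most $72\kappa\delta\bar N$. Replace each piece $(i,e)$ by mass $\xi_{\pi(e)}w_{ie}$, composed of the items of its cluster in their old proportions. The cluster equations show that each item keeps its total slot mass. Condition (P3) follows from (8).

Reject the content of band $1$. By (1), this costs at most $\kappa U/G\le48\kappa\bar N/N\le48\kappa\delta\bar N$. For each $g<G$, give reservoir $\pi$ the fraction $\xi_\pi v_{\pi g}G/U$ of the content of band $g+1$. These fractions sum to $1$, so (P2) holds.

Reservoir mass moves only to bins of equal or smaller index, where its size is no larger. Thus $\pi$ receives only items of size at most $1/k$, with total size at most $\xi_\pi v_\pi\le x'_\pi b_\pi$. This proves (P4). $\square$

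### 4.3 The Approximation Guarantee

Repeated application of Lemma 2, followed by one assignment problem, rounds the pattern formulation.

**Proposition 3.** *Given $\lambda$ and $k$, one can compute in polynomial time a packing $B$ with*
$$H_\lambda(B)\le\lambda\Omega+\mathrm{LP}(\lambda,k)+1+O(\kappa k^{1/3}\Lambda^2).$$

*Proof.* *The initial plan.* Take an optimal solution of (2). Turn each pair $(j,S)$ in its support into an open template of weight $x_{jS}$. Each item of $S$ with $s_{ij}>1/k$ receives its own slot, of width $s_{ij}$. The other items go into a reservoir whose width is their total size. Unused weight goes to the closed templates.

The result is a plan with slot widths at most $1$ and total widths at most $2+|S|/m\le3$. Since $\sum_{j,S}x_{jS}|S|\le m$, its cost is at most $\mathrm{LP}(\lambda,k)+\kappa$.

*Halving.* Let $N_0=C'\Lambda^3$, for a large absolute constant $C'$. While the number $N$ of split bins exceeds $N_0$, apply Lemma 2. Choose for $\delta$ the least power of two $\delta_N$ that is at least $C(\Lambda^2(\log N)/N)^{2/3}$.

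Successive values of $N$ decrease by a factor of at least two. Hence
$$\sum_N\delta_N=O\Big(\big(\Lambda^2(\log N_0)/N_0\big)^{2/3}\Big),$$
which is at most $1/24$ when $C'$ is large. Widths therefore grow by a total factor of at most $e^{1/2}<2$, and the hypotheses of Lemma 2 hold throughout.

A round with $N\le k$ costs $O(\kappa\Lambda^2N^{1/3})$. A round with $N=tk>k$ has $\log N\le\Lambda(1+\log t)$, and so costs
$$O\Big(\kappa\Lambda^2k^{1/3}\big((1+\log t)/t\big)^{2/3}\Big).$$
Both series sum to $O(\kappa k^{1/3}\Lambda^2)$.

*Encoding lengths.* After each round, round the weights of open templates down to multiples of a number $\zeta$, where $1/\zeta$ is an integer. Scale their contents proportionally, and then round all slot and reservoir masses down to multiples of $\zeta$. Reject the lost mass, and give the lost weight to the closed templates.

This preserves (P1)–(P4) and creates no new split bin. By (1), it costs at most $6\kappa\zeta$ per template and $\kappa\zeta$ per mass variable. The numbers of templates and slots never grow, and there are $O(\log(2n))$ rounds. So a polynomially large $1/\zeta$ keeps the total loss below $\kappa$. All numbers then have polynomial encoding length.

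*The last split bins.* When at most $N_0$ bins are split, close them and reject their contents. By (1), this costs at most
$$6\kappa\min\{N_0,k\}\le6\kappa N_0^{2/3}k^{1/3}=O(\kappa k^{1/3}\Lambda^2).$$
Each bin now has a single template of weight $1$, and at most $k$ of these are open.

*Assigning the items.* Convert each reservoir into slots, following Shmoys and Tardos (1993). Sort its content by nonincreasing size, and cut it into portions of mass $1$, the last possibly smaller. Give each portion a slot whose width is the largest size in that portion. The first width is at most $1/k$. Each later width is at most the total size of the preceding portion. The new widths thus sum to at most $b_\pi+1/k$, and all conversions together cost at most $\kappa$.

We now have a fractional assignment of every item to slots in which it fits or to rejection, with mass at most $1$ in each slot. By integrality of the transportation polytope, we can compute an integral assignment with no larger rejection cost. Pack the assigned items into the bins of their slots. Each bin then costs at most as much as its template. Finally, place all rejected items in bin $1$. This adds at most $1$ plus the sum of their prices $r_i$. $\square$

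**Theorem 2.** *Algorithm 1 runs in polynomial time. Its output $B$ satisfies*
$$F(B)\le F(B^*)+1+O\big(\kappa\,k^{1/3}\log^2(2k)\big)$$
*for every packing $B^*$, where $k=\nu(B^*)$ and the implied constant is absolute. In particular,*
$$F(B)\le\mathrm{OPT}+1+O\big(\kappa\,\mathrm{OPT}^{1/3}\log^2(2\,\mathrm{OPT})\big),$$
*and $F(B)\le(1+\epsilon)\mathrm{OPT}+1+O(\kappa^2/\epsilon)$ for every $\epsilon>0$.*

*Proof.* The algorithm makes $(m+1)n$ calls to the procedures of Propositions 2 and 3. Let $\lambda$ be the price that Proposition 2 provides for $B^*$. By Proposition 1 and the choice of the output,
$$F(B)\le H_\lambda(B^{\lambda,k})\le F(B^*)+2\kappa+1+O(\kappa k^{1/3}\Lambda^2).$$
The second bound follows because an optimal packing has $k\le\mathrm{OPT}$. The third follows from $k^{1/3}\log^2(2k)=O(\sqrt k)$ and the inequality of arithmetic and geometric means. $\square$

We close with two consequences of the proof.

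**Remark 1.** Let $L$ be the minimum of $\lambda\Omega+\mathrm{LP}(\lambda,n)-2\kappa$ over the grid of prices. Propositions 1–3 give
$$L\le\mathrm{OPT}\le L+1+O\big(\kappa n^{1/3}\log^2(2n)\big).$$
Thus (REBP) has a pattern-based lower bound that needs no scenario generation. Its pricing problem is a one-dimensional knapsack recursion.

**Remark 2.** If the rates take only $T$ distinct values, the error can be reduced to $1+O(\kappa T\log^2(2k))$. In Step 2 of Lemma 2, cluster the pieces by their rate, by $\beta$, and by $\lfloor s_{ij}/(\delta\beta)\rfloor$. This gives (8) with $O(T\Lambda/\delta)$ clusters. One can then take $\delta_N=\Theta(T\Lambda/N)$ and $N_0=\Theta(T\Lambda)$ in Proposition 3. A round costs $O(\kappa T\Lambda\min\{1,k/N\})$, and closing the last split bins costs $O(\kappa T\Lambda)$.

## 5. Conclusion

For bounded $\kappa$, robust extensible bin packing can be solved in polynomial time within additive error $O(\mathrm{OPT}^{1/3}\log^2(2\,\mathrm{OPT}))$. Unless $\mathcal P=\mathcal{NP}$, no smaller exponent is achievable, already for $\kappa\le20$. Both bounds come from the same effect: once the budget is priced, bins with different overtime rates assign different sizes to the same item. It remains open whether the logarithmic factor can be removed, and whether the hardness persists when all values $c_jV$ are close to $1$.
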